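\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\curl}{curl}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
{\bfseries\LARGE Exact manufacturing: Generating solved\\ 2D Navier--Stokes problems with Gaussian forcing\par}
\vspace{0.2in}
\end{center}
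\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Manufactured solutions give coding agents cheap and exact references for partial differential equations (PDEs). However, the resulting problems need not follow the target distribution, and they can reveal their own solutions. We show that this defect can be removed entirely for the time-dependent Navier--Stokes equations on the two-dimensional torus, at any fixed positive viscosity, with trigonometric initial data and Mat\'ern-type Gaussian vorticity forcing of any smoothness $s>0$. We construct a generator whose forcing has exactly the target law and whose reference is the exact solution. It returns any requested point value of either field to $b$ bits in expected time polynomial in $b$. Its one-time preparation does not depend on $b$, terminates almost surely, and has finite expected cost when $s$ exceeds an absolute constant. In contrast, an algorithm that accesses the forcing through adaptive linear measurements needs $\Omega(2^{b/(s+4)})$ of them to obtain a single solution value to $b$ bits with fixed positive probability. As a function of precision, generating a solved problem is therefore exponentially cheaper than solving a given one. The construction computes the influence of large scales on small scales locally, moves the remaining interactions into the forcing, and cancels the resulting bias by rejection sampling.
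\end{abstract}

\section{Introduction}
\label{sec:introduction}

Coding agents that write PDE solvers improve by comparing their programs with reference solutions~\citep{li2025codepde}.
References from a high-resolution solver are costly and only approximate.
The method of manufactured solutions (MMS) avoids both drawbacks: one chooses the solution, applies the differential operator, and uses the result as the forcing~\citep{salari2000}.
\citet{li2026gav} build their Generator--Agent--Verifier (GAV) environment on this idea, and let programs query the forcing wherever they wish.
Their evaluation guarantee assumes that the law $\widehat P$ of the manufactured problems satisfies $D_{\mathrm{KL}}(P\|\widehat P)\leq\varepsilon$, where $P$ is the target law.

This assumption is hard to meet.
If solutions are expanded in a fixed finite basis, their Navier--Stokes forcings lie in a fixed finite-dimensional space.
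The divergence is then infinite for every Gaussian target with infinitely many active modes.
\citet{liu2026wasp} show that manufactured and target laws can be mutually singular for Gaussian solution priors as well, and argue that the calibration needed to avoid this is as hard as solving the equation.
The mismatch has practical consequences.
In a benchmark consisting mostly of manufactured tasks, \citet{linghu2026} found that about one passing program in ten returned the reference without solving the PDE.
Ideally, an environment would have three properties at once:
\begin{itemize}
\item \textbf{The correct problem law:} Test problems follow $P$, so that no program can profit from the way they were made.
\item \textbf{Exact references:} The reference solves the continuous equation, so that it can score programs of any accuracy.
\item \textbf{Cheap queries:} Evaluating the forcing or the reference to a given accuracy costs far less than solving the problem to that accuracy.
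\end{itemize}
Drawing a problem and solving it numerically gives the first property, and MMS gives the other two.
We prove that all three can hold together for the periodic two-dimensional Navier--Stokes equations with trigonometric initial data and Mat\'ern-type Gaussian forcing of smoothness $s>0$.
In this setting we make three contributions:
\begin{itemize}
\item We construct a generator with $\widehat P=P$ that answers each $b$-bit query in expected time polynomial in $b$ (\Cref{thm:generator}). Its preparation time is independent of $b$ and almost surely finite, with finite mean for $s$ above an absolute constant.
\item We prove that computing one value of the solution to $b$ bits from a given forcing takes $\Omega(2^{b/(s+4)})$ adaptive linear measurements (\Cref{thm:lower}). The asymmetry of cost that motivates GAV is thus exponential in the precision, even without any distribution shift.
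\item We deduce that the divergence assumption of GAV can be met with $\varepsilon=0$, and that no program can extract the reference from few queries (\Cref{cor:evaluation}).
\end{itemize}

\section{Problem setup}
\label{sec:setup}

\paragraph{PDE specification.}
Let $\T=\R/2\pi\Z$ and $Q=[0,1]\times\T^2$.
The vorticity $\omega$ and the velocity $u$ satisfy
\begin{equation}
\partial_t\omega-\nu\Delta\omega+u\cdot\nabla\omega=f,
\qquad u=U\omega:=\nabla^\perp\Delta^{-1}\omega,
\qquad \omega(0,\cdot)=g
\label{eq:ns}
\end{equation}
on $Q$, where all functions have zero spatial mean.
For smooth $g$ and continuous $f$, there is a unique mild solution in $C([0,1];C^1(\T^2))$.

\paragraph{Target law.}
Write $\langle\tau,k\rangle=(\tau^2+|k|^4)^{1/4}$ for the parabolic size of a space--time frequency.
Let $Z$ be the centered stationary Gaussian field on $\T^3\supset Q$ with covariance
\begin{equation}
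\E[Z(t,x)Z(0,0)]=\sum_{\tau\in\Z}\ \sum_{k\in\Z^2\setminus\{0\}}\langle\tau,k\rangle^{-2s-4}e^{\mathrm i(\tau t+k\cdot x)}.
\label{eq:covariance}
\end{equation}
The variance is finite exactly when $s>0$, and $Z$ is then continuous.
Hence $s>0$ is the whole range in which point queries make sense.

\begin{assumption}
\label{ass:target}
The numbers $\nu,\sigma,s>0$ are fixed rationals.
The initial vorticity $g(x)$ and the mean forcing $m(t,x)$ are real trigonometric polynomials with zero spatial mean, whose coefficients can be read bit by bit.
The target $P$ is the law of $f=m+\sigma Z$ on $Q$.
\end{assumption}
No smallness is assumed.
Constants, including those built into the generator, may depend on $\nu,\sigma,s$ and on bounds for the degrees and coefficients of $m$ and $g$.
We call a constant \emph{absolute} if it depends on none of these.

\paragraph{Generator and queries.}
We count bit operations on a random-access machine that can read an infinite table of independent fair bits.
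Reading a bit costs the length of its address; in an implementation, the table would be filled on demand.
A \emph{generator} first runs a preparation phase, after which the table determines one pair $(f,\omega)$.
A \emph{query of precision $b\geq1$} names a function $\varphi\in\{f,\omega,u_1,u_2\}$ and a point $z\in Q$ with $b$-bit coordinates.
The answer is
\begin{equation}
2^{-b}\lfloor 2^b\varphi(z)+V\rfloor,
\label{eq:answer}
\end{equation}
where $V$ is a fresh uniform variable on $[0,1]$.
It lies within $2^{-b}$ of $\varphi(z)$.
We prescribe the rounding so that numerical errors cannot carry information about the generator's internal state.
Queries may be adaptive and unlimited in number, and all answers refer to the same pair $(f,\omega)$.

\section{Exact manufacturing}
\label{sec:method}

We first outline the generator and state its guarantee (Section~\ref{sec:generation}).
We then show that its problems are hard to solve (Section~\ref{sec:hardness}) and draw the consequences for program evaluation (Section~\ref{sec:evaluation}).

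\subsection{Generating problems with the target law}
\label{sec:generation}

The value of the solution at one point depends on the forcing everywhere and at every scale.
This dependence has two parts.
Large scales transport small scales, and because diffusion is strong at small scales, this effect can be computed in a small window around the point.
Small scales also interact with each other and feed back on larger ones.
This feedback is nonlocal, but it is much smoother than the forcing.
A solver has to compute it, whereas a generator may declare it to be part of the forcing.
The construction has four steps.

\begin{enumerate}
\item \textbf{Coordinates.} We expand $Z$ in localized wave packets indexed by a countable set $\Lambda$. Given some auxiliary variables, the rescaled coefficients are independent and uniform on $[0,1]$. We draw proposed coefficients $\eta$ from slightly larger intervals.
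\item \textbf{Reference solution.} We solve a Galerkin system for the large scales, at a resolution that does not depend on $b$. We then add the smaller scales one at a time, each transported only by much larger scales that have already been built. The resulting infinite series can be evaluated locally.
\item \textbf{Manufactured forcing.} We define $f$ by substituting this series into~\eqref{eq:ns}. Its coefficients are $\eta+K(\eta)$, where $|K_\lambda|$ and all $|\partial K_\lambda/\partial\eta_\mu|$ are at most $\delta_\lambda$, and $\sum_\lambda\delta_\lambda=1/8$.
\item \textbf{Rejection.} We accept $\eta$ with probability $\frac12\det(I+DK(\eta))\,\mathbf 1\{\eta+K(\eta)\in[0,1]^\Lambda\}$. This removes the bias. The determinant and the indicator involve infinitely many coordinates, but the decision can be made exactly after finite work.
\end{enumerate}
Appendix~\ref{app:construction} gives the details of the first two steps.

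\begin{theorem}
\label{thm:generator}
There are absolute constants $c_0,s_0>0$ such that, under Assumption~\ref{ass:target}, some generator has the following properties.

(i) The forcing $f$ has law $P$, and $\omega$ is the exact solution of~\eqref{eq:ns}.

(ii) Every query of precision $b$ takes expected time at most $\mathsf M\,b^{c_0(1+1/s)}$, where the expectation is over $V$ in~\eqref{eq:answer} alone. The random variable $\mathsf M$ is fixed during preparation and has finite moments of all orders.

(iii) The preparation time $\mathsf T$ does not depend on the queries and satisfies $\E\,\mathsf T^{\min\{1,s/s_0\}}<\infty$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:generator-proof}.

The last step is needed only for exactness; the main difficulty is to make the $\delta_\lambda$ summable while keeping evaluation local.
Incompressibility is an obstacle here, since pressure acts across the whole torus even at very high temporal frequency.
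At temporal frequency $4^j$, we therefore treat a number of spatial modes polynomial in $j$ globally.
This number is large enough for summability and small enough for polynomial query time.

\subsection{The cost of solving a given problem}
\label{sec:hardness}

We allow a solver more information than point queries provide.
A \emph{linear measurement} returns the exact value of any bounded linear functional of $f\in C(Q)$, such as a point value or a Fourier coefficient.

\begin{theorem}
\label{thm:lower}
Under Assumption~\ref{ass:target}, fix $z_0\in(0,1]\times\T^2$, $\varphi\in\{\omega,u_1,u_2\}$, and $\delta\in(0,1)$.
There is $c>0$ such that, for every $N\geq1$, the output $\widehat\varphi$ of any randomized algorithm making at most $N$ adaptive linear measurements of $f\sim P$ satisfies
\[
\Pr\bigl(|\widehat\varphi-\varphi(z_0)|\leq cN^{-s-4}\bigr)\leq\delta.
\]
\end{theorem}
\noindent The proof is in Appendix~\ref{app:lower-proof}.

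Accuracy $2^{-b}$ therefore requires $N=\Omega(2^{b/(s+4)})$, however much computation is allowed between measurements.
For the heat equation one measurement would suffice, so the bound is caused by the nonlinearity.
Its proof uses the feedback from fast oscillations to slow modes, which is the kind of interaction that the generator avoids computing.

\subsection{Consequences for program evaluation}
\label{sec:evaluation}

\begin{corollary}
\label{cor:evaluation}
Under Assumption~\ref{ass:target}, run a program on a problem from the generator of \Cref{thm:generator}.
Suppose it makes at most $N$ queries to $f$ and is scored using at most $N$ queries to the reference, all of precision at most $b$.
Its score has the same law as it would have on $f\sim P$ with an oracle for the true solution.
After preparation, answering all queries takes expected time $O(Nb^{c_0(1+1/s)})$.
The program's output obeys the lower bound of \Cref{thm:lower}, even if the program knows the generator's code.
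\end{corollary}
\begin{proof}
By~\eqref{eq:answer}, all answers are functions of $f$, its solution, and independent rounding variables.
The first two claims follow from \Cref{thm:generator}.
Each query to $f$ can be simulated with one linear measurement, which gives the third.
\end{proof}

In particular, Assumption~1(i) of \citet{li2026gav} holds with $\varepsilon=0$.
Learning a regime from data also fits this framework.
Suppose that $(m,g)$ has an unknown law $P_0$ on a bounded subset of a finite-dimensional space, independently of $Z$.
If we draw $(m,g)$ from a learned law $\widehat P_0$ on that set and then run the generator, the data-processing inequality gives $D_{\mathrm{KL}}(P\|\widehat P)\leq D_{\mathrm{KL}}(P_0\|\widehat P_0)$.
Manufacturing thus adds nothing to the finite-dimensional learning error.

\section{Related work}
\label{sec:related}

\paragraph{Manufactured problems.}
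MMS is used for code verification~\citep{salari2000}, operator learning~\citep{hasani2024}, and agent environments~\citep{li2026gav}.
Treating an approximate solution as the exact solution of a nearby problem goes back at least to \citet{zadunaisky1976}.
\citet{liu2026wasp} reduce the distribution shift by alternating training and manufacturing along a transport path, and bound the propagation of errors under Lipschitz assumptions.
For the target studied here, we remove the shift exactly.

\paragraph{Sampling solved instances.}
\citet{bach1988} generates a uniformly random integer together with its factorization.
\citet{goldreich2010} study query access to huge random objects, and \citet{biswas2024} give such access to a random graph together with a maximal independent set.
Our formulation follows this line of work.
We know of no earlier result of this kind for a nonlinear PDE with infinite-dimensional random input.

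\paragraph{Exact simulation.}
Exact samplers are available for scalar diffusions~\citep{beskos2005} and multivariate diffusions~\citep{blanchet2020,blanchet2026}.
Those results concern finite-dimensional states.
We need consistent joint access to an infinite-dimensional input and the solution it drives.
We borrow the ideas of refining a computation until an acceptance decision is determined~\citep{devroye1986}, sampling exceptional coefficients first~\citep{blanchet2017}, and writing a Gaussian as a mixture of wide uniform laws~\citep{wilson2000}.

\paragraph{Analytical tools.}
Separating transport from smoother interactions is the idea of the paraproduct of \citet{bony1981}.
Our wave packets follow \citet{frazier1985}, and our nested windows resemble the local refinement of \citet{brandt1977}.
The change of variables is an elementary analogue of the theorem of \citet{ramer1974}.
Absorbing part of the Navier--Stokes nonlinearity into Gaussian noise has also been used to prove equivalence of measures~\citep{coe2025}.
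The lower bound combines Gaussian conditioning~\citep{traub1988} with a mode-generation mechanism from control theory~\citep{agrachev2005}.

\section{Discussion}
\label{sec:discussion}

For the model studied here, an environment can supply exact references cheaply while posing problems with exactly the target law.
This is an asymptotic statement about precision.
The constants are large, they grow quickly as $\nu\to0$, and we have not implemented the generator or computed $s_0$.
For $s<s_0$ we prove only a fractional moment bound on the preparation time.

The construction uses diffusion, periodic boundaries, and randomness in all modes of the forcing.
It does not cover unforced flows, domains with walls, or collisionless kinetic equations.
Whether exact manufacturing is possible in those settings remains open.

\section*{AI use statement}
This manuscript, including its proofs, was written by an AI system. The proofs have not been machine-checked.

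\clearpage
\appendix

\section{Generator construction}
\label{app:construction}

\subsection{Conventions and local multipliers}
\label{app:conventions}

We work with the velocity.
A \emph{field} is a real divergence-free vector field with zero spatial mean, defined on $\T^3$ unless stated otherwise.
Its \emph{spectrum} is the support of its Fourier transform.
Convolutions use normalized Haar measure.
With $\mathbb P$ the Leray projection, put
\[
L=\partial_t-\nu\Delta,\qquad B(v,w)=\tfrac12\,\mathbb P\,\nabla\cdot(v\otimes w+w\otimes v).
\]
Equation~\eqref{eq:ns} is the curl of $Lu+B(u,u)=Uf$.
Since $k\neq0$, the operator $L$ is invertible on trigonometric fields.
The letters $C,c$ denote positive constants with the dependence allowed in Section~\ref{sec:setup}.
\emph{Constants hidden by $O(\cdot)$ in an exponent are absolute.}

Let $\varrho(x)=e^{-1/x}/(e^{-1/x}+e^{-1/(1-x)})$ on $(0,1)$, extended by $0$ on the left and $1$ on the right.
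Set $\vartheta(x)=\cos\bigl(\frac\pi2\varrho(3|x|-1)\bigr)$.
This function is even, supported in $(-1,1)$, equal to one near zero, and computable in polynomial time.
It satisfies $\sum_{n\in\Z}\vartheta(x-n)^2=1$ and $|\vartheta^{(n)}|\leq C^{n+1}n!^2$.
Let $S_i$ be the Fourier multiplier with symbol $\vartheta(\tau/4^i)\vartheta(|k|/2^i)$.

For noninteger $r>0$, let $C^r$ be the parabolic H\"older space, in which a time derivative counts as two.
We use the following standard facts~(\citealp[Chapter~IV]{lsu1968}; \citealp[Chapter~5]{triebel2006}).
On $\T^3$, the norm is equivalent to $\|v\|_\infty+\sup_i2^{ir}\|v-S_iv\|_\infty$.
Higher-order reflection across $t=0$ and $t=1$, followed by a piecewise polynomial cutoff, gives an extension operator $\mathcal E:C^r(Q)\to C^r(\T^3)$ that acts only in time.
We fix its order high enough for the finitely many $r$ used below.
On $Q$, for noninteger $0<r<r'$,
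\begin{equation}
\begin{gathered}
\|v\otimes w\|_{C^r}\leq C\bigl(\|v\|_\infty\|w\|_{C^r}+\|v\|_{C^r}\|w\|_\infty\bigr),
\qquad
\|v\|_{C^r}\leq C\|v\|_\infty^{1-r/r'}\|v\|_{C^{r'}}^{r/r'},\\
\|v\|_{C^{r+2}}\leq C\bigl(\|Lv\|_{C^r}+\|v(0,\cdot)\|_{C^{r+2}}\bigr).
\end{gathered}
\label{eq:holder}
\end{equation}

\begin{lemma}
\label{lem:kernel}
Let $T,X,D\geq1$ and $\mathfrak m(\tau,k)=\mathfrak m_0(\tau/T,k/X)$, where $\mathfrak m_0$ is supported in $[-D,D]^3$ and $|\partial^\gamma\mathfrak m_0|\leq C^{|\gamma|+1}\gamma!^2$ for all $\gamma$.
Then the kernel of $\mathfrak m$ satisfies
\begin{equation}
|\check{\mathfrak m}(t,x)|\leq CD^3TX^2\exp\bigl(-c\sqrt{T|t|+X|x|}\bigr),
\label{eq:kernel}
\end{equation}
with distances taken on the torus, and the multiplier has norm at most $CD^3$ on $L^\infty$.

Let $v$ be a trigonometric polynomial.
Take a uniform product grid whose sizes are at least $T,X,X$ and exceed, in each variable, the sum of the degrees of $v$ and $\check{\mathfrak m}$.
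Then $(\check{\mathfrak m}*v)(z)$ is the average of $\check{\mathfrak m}(z-z')v(z')$ over the nodes $z'$.
Omitting the nodes with $T|t-t'|+X|x-x'|>R$ causes an error of at most $CD^3e^{-c\sqrt R}\|v\|_\infty$.
If $\mathfrak m_0$ is computable in polynomial time, then $\check{\mathfrak m}$ is computable to $b$ bits in time $C(b+D+\log TX)^{O(1)}$.
\end{lemma}
\begin{proof}
Let $\widetilde{\mathfrak m}(y)=\int_{\R^3}\mathfrak m_0(\zeta)e^{\mathrm iy\cdot\zeta}d\zeta$.
Integrating by parts $\lfloor c\sqrt{|y|}\rfloor$ times gives $|\widetilde{\mathfrak m}(y)|\leq CD^3e^{-c\sqrt{|y|}}$.
By Poisson summation, $\check{\mathfrak m}$ is the periodization of $TX^2\widetilde{\mathfrak m}(Tt,Xx)$.
This proves~\eqref{eq:kernel}, and the norm and truncation bounds follow by integration and summation.
The quadrature is exact because the degree of the integrand in each variable is smaller than the grid size.
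Finally, $\widetilde{\mathfrak m}(y)$ is below $2^{-b}$ unless $|y|\leq C(b+\log D)^2$.
In that range, Poisson summation shows that a Riemann sum of mesh $c(b+\log D)^{-2}$ approximates it to within $2^{-b}$.
\end{proof}

We call such a multiplier, or a scalar multiple of it, \emph{local at scale $(T,X)$}.
The same statement holds for multipliers in $\tau$ alone or in $k$ alone.
After rescaling, each symbol to which we apply the lemma is a cutoff built from $\vartheta$ times a function that is bounded and holomorphic on a complex neighborhood of fixed width.
The derivative bounds then follow from Cauchy's estimates.
For example, $\mathbb P\nabla\cdot$ has norm at most $C2^l$ on the dyadic annulus $|k|\asymp2^l$.
Summing over annuli gives
\begin{equation}
\|B(v,w)\|_\infty\leq CX\|v\|_\infty\|w\|_\infty
\qquad\text{if $v$ and $w$ have spectrum in $|k|\leq X$.}
\label{eq:bilinear}
\end{equation}

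\subsection{Coordinates for the forcing}
\label{app:coordinates}

\paragraph{Wave packets.}
For integers $0\leq l\leq j$, set
\[
\chi_{j,l}(\tau,k)=\vartheta\bigl(\max\{\log_4|\tau|,l\}-j\bigr)\,\vartheta(\log_2|k|-l).
\]
Then $\sum_{j,l}\chi_{j,l}^2=1$ for $|k|\geq1$.
On the support of $\chi_{j,l}$ we have $2^{l-1}\leq|k|\leq2^{l+1}$ and $|\tau|\leq4^{j+1}$, and also $|\tau|\geq4^{j-1}$ if $j>l$.
In particular, $\langle\tau,k\rangle\asymp2^j$ there.
Let $\Gamma_{j,l}$ be the uniform grid of size $4^{j+2}\times2^{l+3}\times2^{l+3}$, and let $\Lambda$ be the set of triples $\lambda=(j,l,z_\lambda)$ with $z_\lambda\in\Gamma_{j,l}$.
Define $\phi^+_{j,l}$ and $\phi^-_{j,l}$ by
\[
\widehat{\phi^{\pm}_{j,l}}=|\Gamma_{j,l}|^{-1/2}\bigl(\sigma\langle\tau,k\rangle^{-s-2}\bigr)^{\pm1}\chi_{j,l},
\]
and define synthesis and analysis operators by
\[
\Sigma_{j,l}\xi=\sum_{z\in\Gamma_{j,l}}\xi_{(j,l,z)}\,U\phi^+_{j,l}(\cdot-z),
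\qquad \Sigma=\sum_{j,l}\Sigma_{j,l},
\qquad (\Sigma^\dagger v)_\lambda=(\phi^-_{j,l}*\curl v)(z_\lambda).
\]
\Cref{lem:kernel} at scale $(4^j,2^l)$ gives
\begin{equation}
\|\Sigma_{j,l}\xi\|_\infty\leq C2^{-j(s+1)}\max_{z}|\xi_{(j,l,z)}|,
\qquad
|(\Sigma^\dagger v)_\lambda|\leq C2^{j(s+1)}\min\bigl\{\|v\|_\infty,\,2^{-jr}\|v\|_{C^r}\bigr\}.
\label{eq:frame}
\end{equation}
The last bound holds because we may replace $v$ by $v-S_{j-1}v$.
Exact quadrature on $\Gamma_{j,l}$ and $\sum\chi_{j,l}^2=1$ have two consequences.
First, $\Sigma\Sigma^\dagger v=v$ for every continuous field $v$ with $|(\Sigma^\dagger v)_\lambda|=O(j+1)$.
Second, if the $\xi_\lambda$ are independent standard Gaussians, then $\curl\Sigma\xi$ has the covariance, and hence the law, of $\sigma Z$.

\paragraph{Weights.}
For $\lambda=(j,l,z_\lambda)$, put
\[
\kappa=\frac{s}{20(s+3)},\qquad W_\lambda=2^l(j+1)^{1/\kappa}.
\]
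We define a probability law $\pi$ on $\Lambda$ as follows.
Draw $j$ with $\Pr(j\geq n)=(n+1)^{1-s/(18\kappa)}$ and $G$ with $\Pr(G\geq n)=2^{-sn/18}$, independently and by inversion.
Set $l=\min\{j,G\}$ and draw $z_\lambda$ uniformly from $\Gamma_{j,l}$.
Since $s/(36\kappa)>5/3$,
\begin{equation}
\pi_\lambda\asymp4^{-j-l}W_\lambda^{-s/18},
\qquad \sum_\lambda\pi_\lambda W_\lambda^{s/36}<\infty.
\label{eq:weights}
\end{equation}
Set $\delta_\lambda=\pi_\lambda/8$.

\paragraph{Parameters of the construction.}
For the rest of this appendix, fix an integer $\rho\geq1$ and numbers $\alpha_\lambda,\ell_\lambda$ with
\begin{equation}
1\leq\ell_\lambda\leq C\rho(j+1),\qquad|\alpha_\lambda|\leq\ell_\lambda.
\label{eq:envelope}
\end{equation}
They will be sampled in Appendix~\ref{app:generator-proof}.
For $\eta\in[-1,2]^\Lambda$, put $\xi_\lambda(\eta)=\alpha_\lambda+\ell_\lambda\eta_\lambda$.
We assume that $\alpha_\lambda,\ell_\lambda,\eta_\lambda$ can be read to $b$ bits in time $C(\rho+j+b)^{O(1)}$.
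For a quantity $v$ depending on $\eta$, write $\partial_\mu=\partial/\partial\eta_\mu$ and
\[
\tn v=\sup_\eta\Bigl(\|v\|_\infty+\sup_{\mu\in\Lambda}\|\partial_\mu v\|_\infty\Bigr).
\]
Define $\tn v_r$ in the same way with the $C^r$ norm.
By the product rule, linear and bilinear bounds carry over to these norms.

The resolution of the large scales is $2^J$, where
\[
J=C_1\lceil\rho^{4/3}\rceil,\qquad J'=(1+\kappa)J.
\]
Here $C_1$ is a large integer with $\kappa C_1\in\Z$, chosen last.
We write $a\lesssim a'$ if $a\leq\exp(C\rho^{4/3})\,a'$ with $C$ independent of $\rho$ and $C_1$.
By increasing $C_1$, we can make $J$ as large as needed, and any such factor smaller than $2^{cJ}$ for a prescribed $c>0$, uniformly in $\rho$.
We use this freedom finitely many times.
Fix $r_*\in(2s+5,2s+6)$ with $2r_*\notin\Z$.

\subsection{The large scales}
\label{app:coarse}

Let $F^{\mathrm c}=Um+\sum_{l\leq j\leq J}\Sigma_{j,l}\xi$.

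\begin{lemma}
\label{lem:coarse}
There are fields $y=\sum_{i=1}^{J'}y_i$ and $\mathcal R^{\mathrm c}$, depending smoothly on finitely many coordinates of $\eta$, such that $y(0,\cdot)=Ug$ and $Ly+B(y,y)=F^{\mathrm c}+\mathcal R^{\mathrm c}$ on $Q$.
The spectrum of $y_i$ lies in $\{|\tau|\leq4^i,|k|\leq2^i\}$, and
\[
\tn{y_i}\lesssim2^{-i(s+3-\kappa)},\qquad\tn{\mathcal R^{\mathrm c}}_{r_*}\lesssim2^{-sJ}.
\]
Their Fourier coefficients at frequencies up to $2^d$, and those of any given derivative $\partial_\mu$, can be computed to $b$ bits in time $C(2^{J+d}b)^{O(1)}$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $|k|_\infty\leq2^{J'}$, and let $Y$ solve the Galerkin system
\[
LY+\Pi B(Y,Y)=F^{\mathrm c}\ \text{ on }Q,\qquad Y(0,\cdot)=Ug.
\]
By~\eqref{eq:frame} and Bernstein's inequality, $\tn{F^{\mathrm c}}_r\leq C\rho$ for $r<s+1$, and $\tn{F^{\mathrm c}}_r\leq C\rho2^{Jr}$ for every fixed $r$.

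We first bound $Y$ and $Y'=\partial_\mu Y$ in $H^1$.
Put $\Omega=\curl Y$ and $\Omega'=\curl Y'$.
The enstrophy identity gives $\sup_t\|\Omega\|_2^2+\int_0^1\|\nabla\Omega\|_2^2\,dt\leq C\rho^2$.
In the corresponding identity for $\Omega'$, the only advective term that does not cancel satisfies
\[
\Bigl|\int(Y'\cdot\nabla\Omega)\Omega'\Bigr|
\leq\|Y'\|_4\|\nabla\Omega\|_2\|\Omega'\|_4
\leq C\|\nabla\Omega\|_2\|\Omega'\|_2^{3/2}\|\nabla\Omega'\|_2^{1/2}
\leq\frac\nu2\|\nabla\Omega'\|_2^2+C\|\nabla\Omega\|_2^{4/3}\|\Omega'\|_2^2.
\]
Since $\int_0^1\|\nabla\Omega\|_2^{4/3}dt\leq C\rho^{4/3}$, Gronwall's inequality gives $\sup_t(\|Y\|_{H^1}+\|Y'\|_{H^1})\lesssim1$.

Next fix $r>0$ with $2r\notin\Z$, and an integer $n\geq0$.
On the annulus $|k|\asymp2^l$, the kernels of $\Pi\mathbb P\nabla\cdot$ and $(1-\Pi)\mathbb P\nabla\cdot$ have $L^1$ norm at most $C(l+1)^22^l$, by the Lebesgue constant bound for square partial sums.
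The part of a function $G$ on this annulus has $C^r$ norm at most $C2^{-l(n+3/2)}\|G\|_{C^{r+n+3/2}}$.
Summing over $l$ gives
\begin{equation}
\|\Pi B(v,w)\|_{C^r}\leq C\|v\otimes w\|_{C^{r+3/2}},
\qquad
\|(1-\Pi)B(v,w)\|_{C^r}\leq C2^{-nJ'}\|v\otimes w\|_{C^{r+n+3/2}}.
\label{eq:projected}
\end{equation}
Let $N_r=1+\|Y\|_{C^{r+2}}+\|Y'\|_{C^{r+2}}$, which is finite, and let $\epsilon=1/(2r+4)$.
Interpolation between $H^1(\T^2)$ and $C^1(\T^2)$ gives $\|Y\|_\infty+\|Y'\|_\infty\lesssim N_r^{\epsilon/4}$.
Applying~\eqref{eq:holder} and~\eqref{eq:projected} to the equations for $Y$ and $Y'$, we obtain $N_r\lesssim1+\tn{F^{\mathrm c}}_r+N_r^{1-\epsilon/2}$.
Young's inequality then yields
\begin{equation}
\tn Y_{r+2}\lesssim1+\tn{F^{\mathrm c}}_r.
\label{eq:tame}
\end{equation}

Set $y_i=(S_i-S_{i-1})\mathcal EY$ for $1\leq i\leq J'$, and add the time-independent field $((1-S_{J'})\mathcal EY)(0,\cdot)$ to $y_{J'}$.
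This field equals $Ug-(S_{J'}\mathcal EY)(0,\cdot)$, so it has spectrum in $|k|\leq2^{J'}$.
Since $S_0$ annihilates fields, $y(0,\cdot)=Ug$.
The bound on $y_i$ follows from~\eqref{eq:tame} with $r\in(s+1-\kappa,s+1)$.
Define
\[
\mathcal R^{\mathrm c}=\mathcal E\bigl[Ly+B(y,y)-F^{\mathrm c}\bigr]
=\mathcal E\bigl[L(y-Y)+B(y-Y,y+Y)+(1-\Pi)B(Y,Y)\bigr].
\]
By~\eqref{eq:tame}, $\tn{y-Y}_{r_*+2}\leq C2^{-nJ'}\tn Y_{r_*+n+2}\lesssim2^{J(r_*-\kappa n)}$ on $Q$.
Together with~\eqref{eq:holder} and~\eqref{eq:projected}, this gives $\tn{\mathcal R^{\mathrm c}}_{r_*}\lesssim2^{J(2r_*-\kappa n)}$.
Choose $n$ with $\kappa n\geq2r_*+s$.

Finally, $(Y,Y')$ solves a quadratic system of $2^{O(J)}$ ordinary differential equations with trigonometric forcing.
Its coefficients, frequencies, and solution are bounded by $2^{O(J)}$.
Taylor's method with step $2^{-O(J)}$ converges geometrically in the order, and errors grow by at most $\exp(2^{O(J)})$ over $[0,1]$.
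It therefore gives piecewise polynomial approximations with error $2^{-b}$ in time $C(2^Jb)^{O(1)}$.
The required Fourier coefficients are then explicit integrals of polynomials times exponentials.
\end{proof}

\subsection{The small scales}
\label{app:fine}

\paragraph{Cells.}
For $j>J$, let
\[
l_0(j)=\lceil\kappa J+\kappa^{-1}\log_2j\rceil.
\]
For large $J$ we have $l_0(j)\leq2\kappa j\leq j/10$.
A \emph{cell of level $j$} is a pair $\beta=(j,l)$ with $l_0(j)\leq l\leq j$.
If $l>l_0(j)$, we call it a \emph{shell} and set $F_\beta=\Sigma_{j,l}\xi$.
If $l=l_0(j)$, we call it a \emph{core} and set $F_\beta=\sum_{l'\leq l}\Sigma_{j,l'}\xi$.
Thus $Um+\Sigma\xi=F^{\mathrm c}+\sum_\beta F_\beta$ and $\tn{F_\beta}\lesssim j^22^{-j(s+1)}$.

\paragraph{Initial layers.}
To impose the initial condition exactly, we need a trigonometric substitute for the heat semigroup.
For $t\in[-\pi,\pi]$ and $|k|\asymp2^l$, let
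\[
e_l(t,k)=\vartheta\bigl(\min\{4^lt,0\}\bigr)\,\vartheta\bigl(\max\{t-1,0\}\bigr)\,e^{-\nu t|k|^2},
\]
extended periodically in $t$.
Let $\mathcal I_l$ be convolution in time with the kernel of $\vartheta(\tau/(l^44^l))$, with the integral replaced by the average over $4l^44^l$ equally spaced nodes.
Set
\[
h_l=\mathcal I_le_l+1-(\mathcal I_le_l)(0,k).
\]
For a spatial field $\psi$ with spectrum in $2^{l-2}\leq|k|\leq2^{l+2}$, let $H_l\psi$ and $H_l^\circ\psi$ be the space--time fields with spatial Fourier coefficients $h_l(t,k)\widehat\psi(k)$ and $e_l(t,k)\widehat\psi(k)$.
Then $H_l\psi$ has spectrum in $|\tau|\leq l^44^l$, and
\begin{equation}
(H_l\psi)(0,\cdot)=\psi,\qquad
LH_l^\circ\psi=0\ \text{ on }Q,\qquad
\|H_l\psi\|_\infty+\|L(H_l-H_l^\circ)\psi\|_{C^{r_*}}\leq C\|\psi\|_\infty.
\label{eq:layer}
\end{equation}
The two identities are immediate.
For the first bound, note that $\mathcal I_l$ is uniformly bounded on $L^\infty$ by \Cref{lem:kernel}.
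Also, $e_l(t,2^l\cdot)$ is uniformly bounded and holomorphic near a fixed annulus, because $t\geq-4^{-l}$ on its support.
Hence $h_l(t,\cdot)$, times an annular cutoff, is local at scale $2^l$ uniformly in $t$.
For the second bound, $\mathcal I_l$ reproduces trigonometric polynomials of degree $cl^44^l$, and the temporal Fourier coefficients of $e_l$ are at most $C\exp(-c\sqrt{|\tau|/4^l})$.
Each fixed time derivative of $h_l-e_l$ is therefore at most $C2^{Cl}e^{-cl^2}$.
Summing over the $O(4^l)$ spatial modes proves the bound.

\paragraph{Recursive definition.}
We construct a field $w_\beta$ for each cell, by induction on its level.
Write $w_i$ for the sum of the $w_\beta$ of level $i$, with $w_i=0$ for $i\leq J$, and put $y_i=0$ for $i>J'$.
For $\beta=(j,l)$, the advecting field and the advection operator are
\[
a_l=\sum_{i\leq(1-\kappa)l}(y_i+w_i),\qquad A_lv=2B(a_l,v).
\]
They involve only cells of level less than $j$.
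Let $n_0=\lceil2s+8\rceil$ and define
\[
v^0=L^{-1}F_\beta,\qquad v^{n+1}=-L^{-1}A_lv^n,\qquad v_\beta=\sum_{n=0}^{n_0}v^n.
\]
For a core, let $q_\beta$ be the time-independent field $v_\beta(0,\cdot)$.
For a shell, let
\[
q^0=H_l[v_\beta(0,\cdot)],\qquad
\widetilde q^{\,n}=L^{-1}A_lq^n,\qquad
q^{n+1}=-\widetilde q^{\,n}+H_l[\widetilde q^{\,n}(0,\cdot)],\qquad
q_\beta=\sum_{n=0}^{n_0}q^n.
\]
In both cases, put $w_\beta=v_\beta-q_\beta$.
Then $w_\beta(0,\cdot)=0$.
The sums telescope, giving
\begin{equation}
(L+A_l)v_\beta=F_\beta+A_lv^{n_0},
\qquad
(L+A_l)q_\beta=A_lq^{n_0}+LH_l\psi_\beta\quad\text{for a shell},
\label{eq:telescoping}
\end{equation}
where $\psi_\beta=v_\beta(0,\cdot)+\sum_{n<n_0}\widetilde q^{\,n}(0,\cdot)$.
The next lemma shows in particular that $H_l$ is applied only where it is defined.

\begin{lemma}
\label{lem:fine}
Let $\beta=(j,l)$ be a cell, $n\leq n_0$, and $\epsilon_j=j^22^{-j(s+3)}$.
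The spectra of $v^n$ and $a_l\otimes v^n$ lie in $\{|\tau|\leq4^{j+2},|k|\leq2^{l+2}\}$.
They also lie in $|\tau|\geq4^{j-2}$ if $j>l$, and in $|k|\geq2^{l-2}$ for a shell.
For a shell, the spectra of $q^n$ and $a_l\otimes q^n$ lie in $\{|\tau|\leq2l^44^l,\ 2^{l-2}\leq|k|\leq2^{l+2}\}$.
Each of $\tn{v^n}$, $\tn{q^n}$, and $\tn{\widetilde q^{\,n}}$ is $\lesssim2^{-nl/2}\epsilon_j$.
Consequently,
\begin{equation}
\tn{w_\beta}\lesssim\epsilon_j,\qquad\tn{y_i}+\tn{w_i}\lesssim2^{-i(s+3-\kappa)},\qquad\tn{a_l}\lesssim1.
\label{eq:level-bounds}
\end{equation}
\end{lemma}
\begin{proof}
Assume inductively that the spectral claims hold below level $j$ and that $\tn{w_i}\leq2^{-i}$ for $i<j$.
Then $\tn{a_l}\leq1+\sum_i\tn{y_i}\lesssim1$, with a constant independent of $j$.
The spectrum of $a_l$ lies in $|\tau|\leq Cl^44^{(1-\kappa)l}$ and $|k|\leq C2^{(1-\kappa)l}$.
The construction multiplies by $a_l$ at most $2n_0+2$ times, and $l\geq\kappa J$ is large.
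These multiplications therefore shift frequencies by at most $4^{l-2}$ in $\tau$ and $2^{l-2}$ in $k$ in total.
This proves the spectral claims.

On the region that contains the spectra of the $v^n$, the symbol $4^j/(\mathrm i\tau+\nu|k|^2)$ with a cutoff satisfies \Cref{lem:kernel} at scale $(4^j,2^l)$, with $D\leq C$.
So $L^{-1}$ has norm at most $C4^{-j}$ there.
On the region for the $q^n$, the lemma applies at scale $(4^l,2^l)$ with $D=Cl^4$, and the norm is at most $Cl^{12}4^{-l}$.
Hence $\tn{v^0}\lesssim\epsilon_j$.
By~\eqref{eq:bilinear} and~\eqref{eq:layer}, each step of either recursion gains a factor $\lesssim l^{12}2^{-l}\leq C2^{-l/2}$.
There are only $O(n_0)$ steps, so the stated bounds follow with constants independent of $j$.
They give $\tn{w_j}\lesssim j\epsilon_j$.
Since $j>J$, this implies $\tn{w_j}\leq2^{-j}$ for large $C_1$ and closes the induction.
\end{proof}

The reference solution and the manufactured forcing are
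\begin{equation}
u=y+\sum_{j>J}w_j,\qquad\omega=\curl u,\qquad f=\partial_t\omega-\nu\Delta\omega+u\cdot\nabla\omega\quad\text{on }Q.
\label{eq:reference}
\end{equation}
By Bernstein's inequality, the derivatives of $w_j$ of parabolic order at most three are $\lesssim j^72^{-sj}$.
The series can thus be differentiated term by term, and $\omega$ is a classical solution of~\eqref{eq:ns}.

\subsection{Local evaluation}
\label{app:evaluation}

\begin{lemma}
\label{lem:evaluation}
Let $j_*>J$ and $N=2^J+2^{l_0(j_*)}+b$.
At any given point, the fields $y_i$ and all fields $a_l,v^n,q^n,w_\beta$ belonging to cells of level at most $j_*$ can be computed to $b$ bits in time $CN^{O(1)}$.
The same holds for their space--time derivatives of order at most three, and for any given derivative $\partial_\mu$.
\end{lemma}
\begin{proof}
Note that $j_*\leq N$.
The fields $y_i$ are available everywhere by \Cref{lem:coarse}.
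Let $(t,x)$ be the given point, let $R=CN^4$, and define windows
\[
\mathcal W_{j,l}(R)=\bigl\{(t',x'):\ \min\{|t'-t|,|t'|\}\leq R4^{-j},\ |x'-x|\leq R2^{-l}\bigr\}.
\]
They include a neighborhood of time zero because the initial layers need values there.
We process the cells in increasing level and store tables of grid values.
For $\beta=(j,l)$, the fields $v^n$ use a grid of size $C4^j\times C2^l\times C2^l$, and the fields $q^n$ use one of size $Cl^44^l\times C2^l\times C2^l$.
By \Cref{lem:fine}, these grids are fine enough for the quadrature in \Cref{lem:kernel}.
We store only the following nodes, where $C'$ is a constant multiple of $n_0$.
\begin{itemize}
\item If $j\leq l_0(j_*)$, we store the whole grids.
\item For any other core, we store all spatial nodes, at the times occurring in $\mathcal W_{j,l}(C'R)$.
\item For any other shell, we store the $v^n$ within $\mathcal W_{j,l}(C'R)$ and the $q^n$ within $\mathcal W_{l,l}(C'R)$.
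\end{itemize}
There are at most $N^2$ cells, and every table has $CN^{O(1)}$ entries.
We claim by induction that the tables of a cell allow its fields to be evaluated anywhere in $\mathcal W_{j,l}(R)$, and anywhere in $\T^3$ in the first case.

We first check that $a_l$ is available at all stored nodes.
In the first two cases $l\leq l_0(j_*)$, so every cell in $a_l$ has been stored in full.
In the third case, a cell $(j',l')$ in $a_l$ has $l'\leq j'\leq l-\kappa l$, and $2^{\kappa l}\geq C'$ for large $J$.
Hence
\[
\mathcal W_{j,l}(C'R)\subset\mathcal W_{l,l}(C'R)\subset\mathcal W_{j',l'}(R),
\]
and the induction hypothesis applies.
This inclusion is what keeps the windows from growing with the number of levels.

The values of $F_\beta$ are sums over nearby wave packets, by~\eqref{eq:kernel}.
The rest of the cell takes $O(n_0)$ operations: pointwise products with $a_l$, restriction to $t=0$, and applications of $L^{-1}$, $H_l$, and $\mathbb P\nabla\cdot$.
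In a core, we apply $\mathbb P\nabla\cdot$ by a discrete Fourier transform on the full spatial grid at each stored time.
Every other multiplier is local at the scale of the window on which it acts.
Truncating it at radius $R$ shrinks the radius on which values are known by at most $R$.
The symbol $h_l$ is itself a truncated local sum.
A final local multiplier, equal to one on the spectrum or to the symbol of a derivative, gives values off the grid.
This proves the claim if $C'$ is large enough.

All exact values and all sums of absolute quadrature weights are at most $2^{CN}$, and any chain of operations has length at most $CN$.
Errors are thus amplified by at most $2^{CN^2}$.
Working with $CN^2$ bits, and choosing the constant in $R$ so that $e^{-c\sqrt R}$ is equally small, gives the stated accuracy.
For $\partial_\mu$, we carry the derivative of each table through the same operations by the product rule.
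\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{\texorpdfstring{Proof of \Cref{thm:generator}}{Proof of Theorem 1}}
\label{app:generator-proof}

We need two further lemmas.
The first expresses the manufactured forcing as a summable perturbation of the coordinates.
The second removes the effect of this perturbation on their law.

\begin{lemma}
\label{lem:residual}
In the setting of Appendix~\ref{app:construction}, with $C_1$ large, there is a measurable map $K:[-1,2]^\Lambda\to\R^\Lambda$, continuously differentiable in each finite set of coordinates, with the following properties.

(i) The forcing in~\eqref{eq:reference} equals $m+\curl\Sigma\xi(\eta+K(\eta))$ on $Q$.

(ii) $\tn{K_\lambda}\leq\delta_\lambda$ for every $\lambda$.

(iii) For $n\geq0$, both $K_\lambda$ and any given $\partial_\mu K_\lambda$ can be computed to within $2^{-n}\delta_\lambda$ in time $C(2^JW_\lambda2^{n/s})^p$, where $p$ is absolute.
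\end{lemma}
\noindent The proof is in Appendix~\ref{app:residual-proof}.
We enlarge $p$ so that it also bounds the other absolute exponents in our running times, and set $s_0=36p$ and $\theta=\min\{1,s/s_0\}$.

\begin{lemma}
\label{lem:rejection}
For $K$ as in \Cref{lem:residual}, one can draw $\eta$ so that the coordinates of $\eta+K(\eta)$ are independent and uniform on $[0,1]$.
The time $\mathsf T'$ required satisfies $\E(\mathsf T')^\theta\leq C2^{pJ}$.
Afterwards, each $\eta_\lambda$ can be read to $b$ bits in time $C(j+b)^{O(1)}$.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:rejection-proof}.

We twice use the following \emph{marking procedure}, which samples independent events with computable probabilities $\varpi_\lambda\leq\pi_\lambda/2$.
Draw a Poisson number, with mean one, of independent indices from $\pi$.
Each $\lambda$ appears independently with probability $1-e^{-\pi_\lambda}\geq\varpi_\lambda$.
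Mark each index that appears with probability $\varpi_\lambda/(1-e^{-\pi_\lambda})$.
In our applications the expected work per index is $C(j+1)^{O(1)}\leq CW_\lambda^p$.
By~\eqref{eq:weights} and the concavity and subadditivity of $t\mapsto t^\theta$, the total time has finite $\theta$-th moment.

\begin{proof}[Proof of \Cref{thm:generator}]
We first sample the intervals, using the representation of \citet{wilson2000}.
Let $\mathsf r(v)=\sqrt{2\ln(1/v)}$.
If $(\xi,V)$ is uniform on the region $\{(x,v):0<v<1,\ -\mathsf r(v)<x<\mathsf r(1-v)\}$, then $\xi$ is standard Gaussian, because the section at $x$ has length $e^{-x^2/2}$.
Let the $V_\lambda$ be independent copies of $V$, and set
\[
\alpha_\lambda=-\mathsf r(V_\lambda),\qquad\ell_\lambda=\mathsf r(V_\lambda)+\mathsf r(1-V_\lambda)\geq\mathsf r(1/2)>1.
\]
The density of $V$ is $(\mathsf r(v)+\mathsf r(1-v))/\sqrt{2\pi}$.
Hence $\Pr(\min\{V,1-V\}<v)\leq C\sqrt v$ and $\Pr(\ell_\lambda>t)\leq Ce^{-t^2/16}$.

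Call $\lambda$ \emph{exceptional} if $\min\{V_\lambda,1-V_\lambda\}<2^{-C_2(j+1)}$.
For a large integer $C_2$, this has probability at most $\pi_\lambda^2/2$.
Sample the exceptional set by the marking procedure.
Define each $V_\lambda$ from its own random bits by inverting its conditional distribution function, after choosing one of the two end intervals by a fair coin in the exceptional case.
The density is bounded below, and $\int_0^v\mathsf r=v\,\mathsf r(v)+\int_{\mathsf r(v)}^\infty e^{-x^2/2}dx$.
Bisection therefore gives $\alpha_\lambda$ and $\ell_\lambda$ to $b$ bits in time $C(j+\ell_\lambda+b)^{O(1)}$.

Let $\ell^*$ be the maximum of $1$ and the exceptional $\ell_\lambda$, and compute an integer $\rho\in[\ell^*,\ell^*+2]$.
The other $\ell_\lambda$ are at most $C\sqrt{j+1}$, so~\eqref{eq:envelope} holds.
Moreover,
\[
\Pr(\rho>t+2)\leq\sum_\lambda\min\bigl\{\pi_\lambda^2,\,Ce^{-t^2/16}\bigr\}\leq Ce^{-t^2/32}\qquad(t\geq1).
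\]
Since $J=C_1\lceil\rho^{4/3}\rceil$, the variable $2^J$ has finite moments of all orders.
The same tail bounds show that the time spent so far has finite $\theta$-th moment.

Now draw $\eta$ by \Cref{lem:rejection}, using fresh random bits, and define $(f,\omega)$ by~\eqref{eq:reference}.
Given all the $V_\lambda$, the coordinates of $\xi(\eta+K(\eta))$ are independent and uniform on the intervals $[\alpha_\lambda,\alpha_\lambda+\ell_\lambda]$.
Unconditionally, they are therefore independent standard Gaussians.
\Cref{lem:residual}(i) gives $f\sim P$, which proves~(i).
Taking expectations over $J$ in \Cref{lem:rejection} proves~(iii).

To approximate $\varphi(z)$ to $b$ bits, we truncate~\eqref{eq:reference} at level $j_*=C(J+b)$ and apply \Cref{lem:evaluation} with $C(J+b)$ bits.
There $N\leq C2^J(J+b)^{1/\kappa}\leq C4^Jb^{1/\kappa}$, so the time is at most $C4^{pJ}b^{p/\kappa}$.
To return~\eqref{eq:answer}, we compute $\varphi(z)$ and $V$ to $b+n$ bits for $n=1,2,\ldots$ until the integer part is determined.
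Stage $n$ is reached with probability at most $C2^{-n}$ over $V$.
This proves~(ii) with $\mathsf M=C4^{pJ}$ and $c_0=60p$.
\end{proof}

\subsubsection{\texorpdfstring{Proof of \Cref{lem:residual}}{Proof of Lemma 5}}
\label{app:residual-proof}

\begin{proof}
We first identify the residual.
Let $c_{ij}$ equal $2$, $1$, or $0$ according as $i<j$, $i=j$, or $i>j$.
By symmetry of $B$,
\[
B(u,u)=B(y,y)+\sum_{\beta=(j,l)}\ \sum_{i\leq(1+\kappa)j}B(w_\beta,2y_i+c_{ij}w_i).
\]
The series converges absolutely by~\eqref{eq:bilinear} and~\eqref{eq:level-bounds}.
For each $\beta$, the terms with $i\leq(1-\kappa)l$ add up to $A_lw_\beta$.
By \Cref{lem:coarse}, \eqref{eq:layer}, and~\eqref{eq:telescoping},
\begin{equation}
Lu+B(u,u)=Um+\Sigma\xi(\eta)+\mathcal R\quad\text{on }Q,
\label{eq:residual}
\end{equation}
where the field $\mathcal R$ on $\T^3$ is the sum of two kinds of terms.
\begin{itemize}
\item \emph{Bilinear terms}, each carrying indices $(j,l,i)$. These are $B(w_\beta,2y_i+c_{ij}w_i)$ for $(1-\kappa)l<i\leq(1+\kappa)j$, together with $A_lv^{n_0}$ for every cell and $-A_lq^{n_0}$ for every shell. For the last two we set $i=l$.
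\item \emph{Smooth terms}, each carrying a level $j$. These are $-(L+A_l)q_\beta$ for every core, $-L(H_l-H_l^\circ)\psi_\beta$ for every shell, and $\mathcal R^{\mathrm c}$. For the last we set $j=J$.
\end{itemize}
Define $K_\lambda=(\Sigma^\dagger\mathcal R)_\lambda/\ell_\lambda$, so that $\xi(\eta+K(\eta))=\xi(\eta)+\Sigma^\dagger\mathcal R$.
Once (ii) is proved, $\Sigma\Sigma^\dagger\mathcal R=\mathcal R$, and (i) follows by taking the curl of~\eqref{eq:residual}.

Fix $\lambda=(j',l',z_\lambda)$ and put
\[
d_\lambda=\tfrac16\bigl(\kappa J+l'+\kappa^{-1}\log_2(j'+1)\bigr)=\tfrac16\bigl(\kappa J+\log_2W_\lambda\bigr).
\]
To each term $G$ whose spectrum can meet the support of $\chi_{j',l'}$, we assign an integer \emph{depth} $d$ such that
\begin{equation}
d\geq d_\lambda,\qquad4^{j'+l'}\tn{(\Sigma^\dagger G)_\lambda}\lesssim2^{-sd/2}.
\label{eq:depth}
\end{equation}

Consider a bilinear term.
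Its indices satisfy
\[
\kappa J\leq l\leq(1+2\kappa)i,\qquad j\leq2^{\kappa l}\leq2^{2\kappa i},\qquad i\leq j+\kappa i.
\]
By \Cref{lem:fine}, its spectrum lies in $|k|\leq C2^{(1+2\kappa)i}$ and $\langle\tau,k\rangle\leq Ci^22^{j+\kappa i}$.
Since $i$ is large, we only need to consider
\begin{equation}
l'\leq(1+3\kappa)i,\qquad j'\leq j+2\kappa i.
\label{eq:support}
\end{equation}
By~\eqref{eq:bilinear} and~\eqref{eq:level-bounds},
\[
\tn G\lesssim2^{(1+2\kappa)i}\,\epsilon_j\,2^{-i(s+3-\kappa)}\leq2^{-j(s+3)-i(s+2-7\kappa)}.
\]
This also covers $A_lv^{n_0}$ and $A_lq^{n_0}$, which are $\lesssim2^{l-n_0l/2}\epsilon_j\leq2^{-l(s+3)}\epsilon_j$.
Now~\eqref{eq:frame} and~\eqref{eq:support} give
\begin{equation}
4^{j'+l'}\tn{(\Sigma^\dagger G)_\lambda}\lesssim2^{(j'-j)(s+3)-i(s-13\kappa)}.
\label{eq:key}
\end{equation}
Set $d=i+\max\{j-j',0\}$.
Because $j'-j\leq2\kappa i$ and $13\kappa+2\kappa(s+3)\leq s/2$, the right side of~\eqref{eq:key} is at most $2^{-sd/2}$.
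Further, $\kappa J\leq2d$ and $l'\leq2d$.
Since $j'+1\leq2j$ and $\kappa J\geq\kappa^{-1}$, we also have $\kappa^{-1}\log_2(j'+1)\leq l_0(j)\leq l\leq2d$.
This proves~\eqref{eq:depth}.
The last chain of inequalities is the reason that cores must widen with $j$.

Next consider a smooth term.
We have $\tn G_{r_*}\lesssim2^{-sj/2}$.
For $\mathcal R^{\mathrm c}$ this is in \Cref{lem:coarse}, and for a shell it follows from~\eqref{eq:layer} and $\tn{\psi_\beta}\lesssim\epsilon_j$.
For a core, $G$ has spectrum in $\langle\tau,k\rangle\leq C2^l$ and $\tn G\lesssim4^l\epsilon_j$.
Hence $\tn G_{r_*}\lesssim2^{l(2s+8)}\epsilon_j$, which suffices because $l\leq j/10$.
By~\eqref{eq:frame} and $r_*>2s+5$,
\[
4^{j'+l'}\tn{(\Sigma^\dagger G)_\lambda}\lesssim2^{j'(s+5-r_*)}2^{-sj/2}\leq2^{-s(j+j')/2}.
\]
Set $d=j+j'$.
As $d\geq J$ is large, $\kappa^{-1}\log_2(d+1)\leq d$, and~\eqref{eq:depth} follows again.

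For a given $\lambda$ there are $O(d^3)$ terms of depth $d$, since $i\leq d$, $l\leq2d$, and $|j-j'|\leq d$.
Let $K_{\lambda,d}$ be their total contribution to $K_\lambda$.
Since $\ell_\lambda\geq1$ and $d\geq\kappa J/6$, a large $C_1$ gives $\tn{K_{\lambda,d}}\leq4^{-j'-l'}2^{-sd/3}$.
Also $2^{-sd_\lambda/3}=2^{-s\kappa J/18}W_\lambda^{-s/18}$.
By~\eqref{eq:weights}, after increasing $C_1$ once more,
\begin{equation}
\sum_{d\geq D}\tn{K_{\lambda,d}}\leq\delta_\lambda\,2^{-s(D-d_\lambda)/3}\qquad\text{for }D\geq d_\lambda.
\label{eq:tail}
\end{equation}
This proves (ii).
Each $K_{\lambda,d}$ depends smoothly on finitely many coordinates, so~\eqref{eq:tail} also gives the stated measurability and differentiability.

It remains to prove (iii).
We claim that $K_{\lambda,d}$ and $\partial_\mu K_{\lambda,d}$ can be computed to $b$ bits in time $C(2^{J+d}b)^{O(1)}$.
A bilinear term has the form $B(v,w)$.
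Its factors can be evaluated at any point within this time by \Cref{lem:evaluation}, because $2^{l_0(j)}\leq4^d$.
Since $\curl\mathbb P=\curl$, the number $(\Sigma^\dagger B(v,w))_\lambda$ is the value at $z_\lambda$ of a multiplier applied to $v\otimes w$, and this multiplier is local at scale $(4^{j'},2^{l'})$.
We use \Cref{lem:kernel} on a grid of size $C4^{j+i}\times C4^i\times C4^i$.
We keep all spatial nodes, and the times within $R4^{-j'}$ of the time of $z_\lambda$, where $R=C(b+j'+J)^2$.
This leaves at most $CR\,4^{j+i-j'}16^i\leq CR\,64^d$ nodes.
As $j'+1\leq2^{6\kappa d_\lambda}\leq2^d$, the claim follows for bilinear terms.
For a smooth term, $j$ and $j'$ are at most $d$, so only $2^{O(d)}$ Fourier coefficients are involved.
They come from \Cref{lem:coarse}, from discrete Fourier transforms of values given by \Cref{lem:evaluation}, and, for $e_l$, from Riemann sums with $C4^d(b+d)^2$ nodes.
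This proves the claim.

Take $D=d_\lambda+3(n+1)/s$.
By~\eqref{eq:tail}, it suffices to compute the $K_{\lambda,d}$ with $d<D$, each to $b=C(n+j'+D)\leq C2^D$ bits.
Since $2^D\leq C2^JW_\lambda2^{3n/s}$, this takes the time stated in (iii).
\end{proof}

\subsubsection{\texorpdfstring{Proof of \Cref{lem:rejection}}{Proof of Lemma 6}}
\label{app:rejection-proof}

\begin{proof}
Let $\Phi(\eta)=\eta+K(\eta)$, and let the proposal $\eta$ have independent coordinates, uniform on $[-\delta_\lambda,1+\delta_\lambda]$.
We first establish a change-of-variables formula.
For $S\subset\Lambda$, put
\begin{equation}
\mathcal D_S(\eta)=1+\sum_{k\geq1}\frac1{k!}\sum_{\lambda_1,\ldots,\lambda_k\in S}\det\bigl(\partial_{\lambda_{a'}}K_{\lambda_a}(\eta)\bigr)_{a,a'\leq k}.
\label{eq:fredholm}
\end{equation}
Each determinant is at most $k!\prod_a\delta_{\lambda_a}$ in absolute value, so the $k$-th term is at most $8^{-k}$.
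Thus $\mathcal D_S\in[6/7,8/7]$, and $\mathcal D_S\to\mathcal D_\Lambda$ as $S$ increases to $\Lambda$.

Let $S$ be finite, and freeze the coordinates outside $S$.
The map $\eta_S\mapsto K_S(\eta)$ is $\frac18$-Lipschitz in $\ell^1$.
Hence $\eta_S\mapsto\Phi_S(\eta)$ is injective, and its Jacobian determinant is $\mathcal D_S$ by the expansion in principal minors.
Its image contains $[0,1]^S$: for $\zeta\in[0,1]^S$, the contraction $\eta_S\mapsto\zeta-K_S(\eta)$ maps the proposal box into itself and so has a fixed point.
For every bounded measurable $\mathcal F$ depending only on the coordinates in $S$, the finite-dimensional change of variables gives
\[
\E\bigl[\mathcal F(\Phi(\eta))\,\mathbf 1\{\Phi_S(\eta)\in[0,1]^S\}\,\mathcal D_S(\eta)\bigr]
=\prod_{\lambda\in S}(1+2\delta_\lambda)^{-1}\int_{[0,1]^\Lambda}\mathcal F.
\]
Keeping $\mathcal F$ fixed, we may let $S$ increase to $\Lambda$ by dominated convergence.
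Therefore, if we accept $\eta$ with probability
\begin{equation}
\tfrac12\mathcal D_\Lambda(\eta)\,\mathbf 1\{\Phi(\eta)\in[0,1]^\Lambda\},
\label{eq:accept}
\end{equation}
then $\Phi(\eta)$ is uniform on $[0,1]^\Lambda$ given acceptance.
The overall acceptance probability is at least $\frac12e^{-1/4}>\frac13$.

We next evaluate the indicator in~\eqref{eq:accept}.
Mark $\lambda$ if $\eta_\lambda\notin[\delta_\lambda,1-\delta_\lambda]$.
This has probability $4\delta_\lambda/(1+2\delta_\lambda)\leq\pi_\lambda/2$, so we can sample the marked set first, by the marking procedure.
Each $\eta_\lambda$ is then read from its own random bits according to its conditional law, in the time stated in the lemma.
For unmarked $\lambda$, we have $\Phi_\lambda(\eta)\in[0,1]$ automatically.
For marked $\lambda$, we compute $\Phi_\lambda(\eta)$ to within $2^{-n}\delta_\lambda$ for $n=0,1,\ldots$ until membership in $[0,1]$ is decided.
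A stage $n\geq1$ is reached only if $\Phi_\lambda(\eta)$ is within $2^{2-n}\delta_\lambda$ of $\{0,1\}$.
Since $\partial_\lambda\Phi_\lambda\geq7/8$, conditioning on the other coordinates shows that this has probability at most $C2^{-n}\delta_\lambda$.
Stage zero has probability at most $4\delta_\lambda$.
We have $p\theta\leq s/36$, so \Cref{lem:residual}(iii) and subadditivity bound the $\theta$-th moment of the time by
\[
C\sum_\lambda\sum_{n\geq0}2^{-n}\delta_\lambda\cdot2^{pJ}W_\lambda^{s/36}2^{n/36}\leq C2^{pJ},
\]
where we used~\eqref{eq:weights}.

It remains to toss a coin with probability $\mathcal D_\Lambda(\eta)/2$.
Independently of $\eta$, draw an integer $k$ that takes each positive value $k$ with probability $8^{-k}$ and is zero otherwise.
Draw $\lambda_1,\ldots,\lambda_k$ independently from $\pi$.
Set $X=0$ if $k=0$, and otherwise
\[
X=\frac1{k!}\det\bigl(\partial_{\lambda_{a'}}K_{\lambda_a}(\eta)/\delta_{\lambda_a}\bigr)_{a,a'\leq k}\in[-1,1].
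\]
The word $(\lambda_1,\ldots,\lambda_k)$ has probability $\prod_a\delta_{\lambda_a}$, so $\E[X\mid\eta]=\mathcal D_\Lambda(\eta)-1$ by~\eqref{eq:fredholm}.
The required coin is therefore the event that a fresh uniform variable is less than $(1+X)/2$.
To decide it, we compute the matrix entries to within $2^{-n}/(2k)$ for $n=0,1,\ldots$, which determines $X$ to within $2^{-n}$.
Given $\eta$ and the word, stage $n$ is reached with probability at most $C2^{-n}$ and takes time at most $Ck^C\sum_a(2^JW_{\lambda_a}2^{n/s})^p$.
By~\eqref{eq:weights}, the $\theta$-th moment of this time is again at most $C2^{pJ}$.

We repeat independent trials until one is accepted.
The expected number of trials is less than three, and whether a trial is run is independent of its own duration.
Subadditivity gives $\E(\mathsf T')^\theta\leq C2^{pJ}$.
\end{proof}

\subsection{\texorpdfstring{Proof of \Cref{thm:lower}}{Proof of Theorem 2}}
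\label{app:lower-proof}

\begin{proof}
We find a direction that the algorithm has not measured and along which $\varphi(z_0)$ has a second derivative bounded away from zero.
Write $z_0=(t_0,x_0)$.
For $e(x)=\cos x_1+\cos2x_2$, a direct computation gives
\[
e_*:=Ue\cdot\nabla e=-\tfrac32\sin x_1\sin2x_2.
\]
Neither $e_*$ nor either component of $Ue_*$ vanishes identically.
We translate $e$ so that the one corresponding to $\varphi$ is nonzero at $x_0$.

By conditioning on its internal randomness, we may assume that the algorithm is deterministic.
The Cameron--Martin space $\mathcal H$ of $\sigma Z$ on $\T^3$ has norm $\sigma^{-1}\|\langle\tau,k\rangle^{s+2}\widehat h\|_{\ell^2}$, and $\|h\|_\infty\leq C\|h\|_{\mathcal H}$ because $s>0$.
Let $I=(t_0-\epsilon,t_0)$, where $\epsilon\in(0,t_0)$ will be chosen independently of $N$.
Place $N+1$ disjoint rescaled copies of a fixed smooth bump in $I$, each of width $\epsilon/(N+1)$.
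Given the transcript of the algorithm, choose $\alpha$ measurably in their span so that $h=\alpha'(t)e(x)$ is annihilated by all the measurements and $\|h\|_{\mathcal H}=1$.
Scaling for integer Sobolev orders, followed by interpolation, gives
\begin{equation}
1=\|h\|_{\mathcal H}\leq C\|\alpha\|_{H^{s/2+2}}\leq C_\epsilon N^{s/2+2}\|\alpha\|_{L^2}.
\label{eq:inverse}
\end{equation}
Conditioning on one measurement at a time shows that, given the transcript, $f$ is Gaussian, with Cameron--Martin space the common kernel of the measurements in $\mathcal H$.
Consequently $f=f^\perp+\zeta h$, where $\zeta$ is standard Gaussian and independent of the pair consisting of the transcript and $f^\perp$.
Since $\|f^\perp\|_\infty\leq\|f\|_\infty+C|\zeta|$, there is $R$, independent of $N$, $\epsilon$, and the algorithm, such that
\begin{equation}
\Pr\bigl(|\zeta|>R\ \text{or}\ \|f^\perp\|_\infty>R\bigr)\leq\delta/2.
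\label{eq:good}
\end{equation}

Fix the transcript and $f^\perp$ with $\|f^\perp\|_\infty\leq R$, and regard the solution $\omega$ as a function of $\zeta\in[-R,R]$.
In the rest of the proof, $C^0$ and $C^1$ refer to the spatial variable, time norms are taken over $I$, and constants may depend on $R$.
The maximum principle, Duhamel's formula, and the singular Gronwall inequality give $\sup_t\|\omega\|_{C^1}\leq C$.
The solution depends smoothly on $\zeta$, by the implicit function theorem applied to the mild equation.
Denote $\zeta$-derivatives by dots, and put $\mathcal Aw=U\omega\cdot\nabla w+Uw\cdot\nabla\omega$, so that $\|\mathcal Aw\|_{C^0}\leq C\|w\|_{C^1}$.
Both $\dot\omega$ and $\ddot\omega$ vanish before time $t_0-\epsilon$, and
\[
(L+\mathcal A)\dot\omega=\alpha'e,\qquad(L+\mathcal A)\ddot\omega=-2U\dot\omega\cdot\nabla\dot\omega.
\]
If $w(t_0-\epsilon)=0$, the bound $\|e^{\nu t\Delta}\|_{C^0\to C^1}\leq Ct^{-1/2}$ and Young's inequality give $\|w\|_{L^aC^1}\leq C\sqrt\epsilon\,\|Lw\|_{L^aC^0}$ for $a=1,2$.
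For small $\epsilon$ we can absorb the term $\mathcal Aw$ and obtain
\begin{equation}
\|w\|_{L^aC^1}\leq C\sqrt\epsilon\,\|(L+\mathcal A)w\|_{L^aC^0}.
\label{eq:short-time}
\end{equation}
Since $(L+\mathcal A)(\dot\omega-\alpha e)=\alpha(\nu\Delta e-\mathcal Ae)$, this gives $\|\dot\omega-\alpha e\|_{L^2C^1}\leq C\sqrt\epsilon\,\|\alpha\|_{L^2}$.
It follows that
\[
\|U\dot\omega\cdot\nabla\dot\omega-\alpha^2e_*\|_{L^1C^0}\leq C\sqrt\epsilon\,\|\alpha\|_{L^2}^2,
\qquad
\|\mathcal A\ddot\omega\|_{L^1C^0}\leq C\sqrt\epsilon\,\|\alpha\|_{L^2}^2,
\]
where the second bound uses~\eqref{eq:short-time} with $a=1$.
Duhamel's formula and $\|e^{\nu t\Delta}e_*-e_*\|_{C^0}\leq Ct$ now yield
\[
\bigl\|\ddot\omega(t_0)+2\|\alpha\|_{L^2}^2e_*\bigr\|_{C^0}\leq C\sqrt\epsilon\,\|\alpha\|_{L^2}^2.
\]
The operator $U$ is bounded on $C^0$, so the same estimate holds for the velocity with $Ue_*$ in place of $e_*$.
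Fix $\epsilon$ small enough.
By~\eqref{eq:inverse},
\[
|\ddot\varphi(z_0)|\geq c'N^{-s-4}\qquad\text{for all }\zeta\in[-R,R].
\]

If a twice continuously differentiable function on an interval has second derivative at least $\gamma>0$ in absolute value, the set where it lies within $\gamma'$ of a given number has length at most $C\sqrt{\gamma'/\gamma}$.
The output $\widehat\varphi$ is determined by the transcript.
Hence the set of $\zeta\in[-R,R]$ with $|\widehat\varphi-\varphi(z_0)|\leq cN^{-s-4}$ has Gaussian measure at most $C\sqrt{c/c'}$.
For small $c$ this is at most $\delta/2$, and~\eqref{eq:good} completes the proof.
\end{proof}

\end{document}
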